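\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Minimax Social Regret on Networks:\\ Additive Condition Measures and Exact Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimax social regret of online distributed optimization with private costs and private linear constraints. In earlier bounds, the condition measures of the constraints multiply $\sqrt T$. We show that they need only be paid for once. On every strongly connected network of diameter $\Delta$, and for $T\ge\Delta$, the minimax social regret is $\Theta(LD\sqrt{\Delta T}+\zeta D\Delta)$. Here $L$ is the mean Lipschitz constant of the online costs, $D$ is the diameter of the decision set, and $\zeta$ is the mean condition measure. No logarithmic or further dimensional factor is hidden. A linearized Alternating Direction Method of Multipliers (ADMM) attains this rate with decisions that may be infeasible. Our main theorem attains it with exact consensus and exact feasibility in every round, provided the local problems have bounded multipliers. The second method is a cutting-plane scheme regularized by a multiscale kernel entropy. Its messages are short, but its local computation is not claimed to be efficient.
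\end{abstract}

\section{Introduction}

In formation control, sensor fusion and related tasks, networked agents must agree on a shared decision $x$, while each also sets a private variable $y_i$ tied to $x$ by linear equations. When part of the cost arrives over time, the natural benchmark is
\begin{equation}\label{eq:prob}
\min_{x\in\chi,\;y_1,\dots,y_n\in Y}\ \sum_{t=1}^T\frac1n\sum_{i=1}^n\{f_{i,t}(x)+\phi_i(y_i)\}
\quad\text{s.t.}\quad r_i(x,y_i):=A_ix+B_iy_i-c_i=0\ \ \text{for all }i.
\end{equation}
For a single agent, online versions of ADMM for this problem were developed in \cite{WB,Suz,Zhang}.

Hosseini, Chapman and Mesbahi \cite{HCM} introduced the network problem and its performance measure, the social regret. For step sizes $\alpha_1/\sqrt t$, their main theorem has the form $J_1+J_2\alpha_1\sqrt T$, where
\begin{equation}\label{eq:old}
J_2\asymp\frac{\sqrt n}{1-\sigma_2(P)}\Big(L_f+\max_i\zeta_i^\circ\Big)\frac1n\sum_i\big(D_\lambda\sigma_1(A_i)+\zeta_i^\circ\big),
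\qquad \zeta_i^\circ=\sqrt{m_i}\,L_\phi\frac{\sigma_1(A_i)}{\sigma_{m_i}(B_i)}.
\end{equation}
Here $P$ is the communication matrix, $m_i$ is the number of constraints of agent $i$, $L_f$ and $L_\phi$ are Lipschitz constants, and $D_\lambda$ bounds the optimal multipliers. The numbers $\zeta_i^\circ$ are their condition measures.

The network factor has since been improved. For symmetric $P$ and $G$-Lipschitz losses, Wan \textit{et al.} \cite{Wan} obtain regret $O(GD(1-\sigma_2(P))^{-1/4}\sqrt{T\log n})$ in our normalization, with a nearly matching lower bound. This is still the reference rate in recent work \cite{Yang}. It applies to \eqref{eq:prob} once the $y_i$ are eliminated, but $G$ then includes $L_\phi\sigma_1(A_i)/\sigma_{m_i}(B_i)$, so conditioning again multiplies $\sqrt T$. Composite methods \cite{Duchi,Yuan} treat a fixed cost separately from the online one, but require every agent to know all of it. Lan \textit{et al.} \cite{Lan} separate the effect of linear constraints from that of the objective in offline and stochastic problems.

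We make two contributions. First, we remove the condition measures from the coefficient of $\sqrt T$, using an inexpensive ADMM iteration (Theorem~\ref{thm:admm}). That result benefits from the fact that the social regret prices residuals with a fixed multiplier, so that violations can cancel over time. Second, and mainly, we show that no violation is needed (Theorem~\ref{thm:main}). With bounded local multipliers, the agents can agree and satisfy every constraint in every round, and still incur regret at most
\[
8LD\sqrt{\Delta T}+(16L+632\,\zeta)D\Delta .
\]
Under the multiplier bound used in \cite{HCM}, one has $L\le L_f$ and $\zeta\le\frac1n\sum_i\zeta_i^\circ$. Both results are optimal up to absolute constants on every network (Theorem~\ref{thm:lower}).

Several ingredients are borrowed. The ADMM inequality is of the type in \cite{HeYuan}, and penalties of order $\sqrt T$ appear in \cite{WB,Zhang}. Spanning trees, blocking and delay-based lower bounds are standard \cite{Scaman,Wan}, and our cuts are Benders cuts \cite{Geo}. The closest antecedents of Theorem~\ref{thm:main} bound the total cost of a sequence of cuts in $\R^d$: by $O(d\log T)$ in \cite{Goll}, and by $O(\sqrt{d\log d})$ for nested convex body chasing in \cite{Bub}. We owe to Sakaue's work on inverse linear optimization \cite{Sak} the idea that matrix weights on feature spaces at many scales yield a horizon-free $O(\sqrt d)$ bound.\footnote{Reference \cite{Sak} is cited from memory, and none of its statements is used in a proof.} Kernel entropies are studied in \cite{Bach}, and we analyze them with classical tools of quantum information \cite{Gla,Hol,Lin}. What is new here is a single convex regularizer that pays for the cuts alongside adversarial losses. Its size depends on the condition measure rather than the dimension, and it can be built online from private data.

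The paper is organized as follows. Notation and background are collected in \S\ref{sec:back}, and the regret is defined in \S\ref{sec:prob}. The algorithms and theorems are in \S\ref{sec:main}. An example follows in \S\ref{sec:ex}, closing remarks in \S\ref{sec:con}, and the supporting lemmas in the Appendix.

\section{Background and Preliminaries}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $\Pi_\chi$ for the projection onto $\chi$. Also, $a_+=\max\{a,0\}$.

The $n\ge2$ agents are the nodes of a strongly connected directed graph $\mathcal G$ with diameter $\Delta$. In each round an agent sends one message to each out-neighbor, which can be used from the next round on. An \emph{averaging routine of length $\tau$} gives every agent the exact mean of $n$ local vectors in $\tau$ rounds, using messages of the same size as these vectors. Summing along a shortest-path tree into one node and broadcasting back gives $\tau=2\Delta$. For symmetric $P$ one has $\Delta=O((1-\sigma_2(P))^{-1/2}\log n)$ \cite{CFM}, so $\sqrt\Delta$ is at most a constant times the network factor of \cite{Wan}. If the agents may only multiply by a doubly stochastic $P$ with $\sigma_2(P)<1$, they can take $\tau=n-1$. Indeed, $q(P)/q(1)$ is the averaging matrix for $q(s)=\det(sI-P)/(s-1)$; see \cite{SH}.

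A \emph{state} is a positive semidefinite operator of unit trace on a separable Hilbert space. Entropy and relative entropy are
\[
S(\sX)=-\tr\sX\ln\sX,\qquad S(\sX\|\sG)=\tr\sX(\ln\sX-\ln\sG).
\]
We use the \emph{data processing inequality} \cite{Lin}: relative entropy is nonnegative, and does not increase when one completely positive trace-preserving map is applied to both states. We need it for two maps. One is the partial trace. The other is the measurement $\sX\mapsto(\tr\sX\Pi_o)_o$, where the $\Pi_o$ are orthogonal projections summing to the identity.

Let $p$ be a probability law with masses $p_a$ at finitely many points $w_a\in\R^r$. For $s>0$, let $S_s(p)$ be the entropy of the finite matrix $[\sqrt{p_ap_b}\exp(-\|w_a-w_b\|^2/2s^2)]_{a,b}$. The \emph{multiscale entropy} of $p$ is
\begin{equation}\label{eq:H}
\cH(p)=\frac1\pi\int_0^\infty S_s(p)\,ds .
\end{equation}
It is invariant under rigid motions and vanishes on point masses. It is finite by Lemma~\ref{lem:ent}.

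\section{Problem Statement}\label{sec:prob}

In \eqref{eq:prob}, the set $\chi\subset\R^d$ is compact and convex, contains $0$, and has diameter $D>0$. The set $Y$ is closed and convex, all costs are convex, and $A_i\in\R^{m_i\times d}$ is nonzero. We assume that \eqref{eq:prob} has a solution $(x^*,y^*)$, and that the minimizations over $y$ below are attained.

Only agent $i$ has access to $(\phi_i,A_i,B_i,c_i)$. In round $t$ it commits to $(x_{i,t},y_{i,t})\in\chi\times Y$, and then receives $g_{i,t}\in\partial f_{i,t}(x_{i,t})$ with $\|g_{i,t}\|\le L_i$. It also holds a multiplier bound $\Lambda_i>0$. Put $f_t=\frac1n\sum_if_{i,t}$, $m=\sum_im_i$, and
\[
L=\frac1n\sum_iL_i>0,\qquad \kappa=\frac1n\sum_i\Lambda_i\sigma_1(A_i),\qquad \zeta_i=\Lambda_i\|A_i\|_F,\qquad \zeta=\frac1n\sum_i\zeta_i .
\]
Thus $\kappa\le\zeta$. The agents know $\chi,n,m,\tau,L,\kappa,\zeta$, but not the horizon $T$.

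\subsection{Regret with Local Constraints}

Let $(x^*,y^*,\lambda^*)$ be a saddle point of $\sum_t\{f_t(x)+\frac1n\sum_i(\phi_i(y_i)+\ip{\lambda_i}{r_i(x,y_i)})\}$, and let $\rho\ge0$. The social regret is $R_T=\max_jR_{j,T}$, where
\begin{equation}\label{eq:social}
R_{j,T}=\sum_{t=1}^T\Big\{f_t(x_{j,t})-f_t(x^*)+\frac1n\sum_i\Big[\phi_i(y_{i,t})-\phi_i(y_i^*)+\ip{\lambda_i^*}{r_i(x_{j,t},y_{i,t})}+\frac\rho2\|r_i(x_{i,t},y_{i,t})\|^2\Big]\Big\}.
\end{equation}
This agrees with the variational definition in \cite{HCM}, because for every $\lambda_i$,
\[
\ip{x-x^*}{A_i^T\lambda_i}+\ip{y_i-y_i^*}{B_i^T\lambda_i}-\ip{\lambda_i-\lambda_i^*}{r_i(x,y_i)}=\ip{\lambda_i^*}{r_i(x,y_i)}.
\]
The \emph{penalized regret} $\bar R_T$ is defined in the same way, with the last two terms in the bracket replaced by $\Lambda_i\|r_i(x_{j,t},y_{i,t})\|$. It charges every violation in full.

We will refer to two conditions.
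\begin{itemize}
\item[(S)] The saddle point satisfies $\|\lambda_i^*\|\le\Lambda_i$, and $2\rho\sigma_1(A_i)D\le\Lambda_i$, for all $i$.
\item[(E)] For all $i$ and $x\in\chi$, the problem $\min\{\phi_i(y):y\in Y,\ r_i(x,y)=0\}$ has a solution with a Lagrange multiplier of norm at most $\Lambda_i$.
\end{itemize}
Under the hypotheses of \cite{HCM}, (S) holds with $\Lambda_i=\max\{D_\lambda,2\rho\sigma_1(A_i)D\}$.

For (E), suppose that $B_i$ has full row rank, $\phi_i$ is $L_\phi$-Lipschitz, and the local problems have solutions interior to $Y$. Then $-B_i^T\lambda\in\partial\phi_i(y)$, which is also the relation used in \cite{HCM} to bound the multipliers. Hence (E) holds with $\Lambda_i=L_\phi/\sigma_{m_i}(B_i)$, and $\zeta_i\le\zeta_i^\circ$.

\section{Main Result}\label{sec:main}

Both algorithms divide time into blocks of equal length. Throughout block $k$, agent $i$ plays $(x^k,y_i^k)$, where $x^k$ is common to all agents. Let $g^k$ be the mean of the $g_{i,t}$ over the agents and over the rounds of block $k$. Thus $\|g^k\|\le L$. Put $g^0=0$ and $\delta_k=\|x^{k+1}-x^k\|$.

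The vector $g^k$ is averaged during block $k+1$, and first affects $x^{k+2}$. Since $\ip{g^k}{x^k-x^{k+2}}\le L(\delta_k+\delta_{k+1})$, every $K\ge0$ satisfies
\begin{equation}\label{eq:delay}
\sum_{k=1}^K\ip{g^k}{x^k-x^*}\le\sum_{k=1}^K\big\{\ip{g^{k-1}}{x^{k+1}-x^*}+2L\delta_k\big\}+LD .
\end{equation}

\subsection{Optimal Social Regret via Linearized ADMM}

Blocks have $\tau$ rounds. For $k\ge0$ let
\[
\gamma_k=\frac{4(\kappa+L\sqrt k)}{D},\qquad \beta_i^k=\frac{\gamma_k\Lambda_i}{4\kappa\sigma_1(A_i)}.
\]

\noindent\textbf{Algorithm 1.} Start from $x^1=0$, $\lambda_i^1=0$ and $y_i^1\in\arg\min_{y\in Y}\{\phi_i(y)+\frac12\beta_i^0\|r_i(0,y)\|^2\}$. During block $k$, compute
\begin{align*}
y_i^{k+1}&\in\arg\min_{y\in Y}\big\{\phi_i(y)+\ip{\lambda_i^k}{r_i(x^k,y)}+\tfrac12\beta_i^k\|r_i(x^k,y)\|^2\big\},\\
\mu_i^k&=\lambda_i^k+\beta_i^kr_i(x^k,y_i^{k+1}),\\
x^{k+1}&=\Pi_\chi\Big(x^k-\gamma_k^{-1}\Big(g^{k-1}+\frac1n\sum_iA_i^T\mu_i^k\Big)\Big),\\
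\lambda_i^{k+1}&=\lambda_i^k+\beta_i^kr_i(x^{k+1},y_i^{k+1}).
\end{align*}
Only the third step communicates, and it averages one vector in $\R^d$.

\begin{thm}\label{thm:admm}
Under (S), Algorithm 1 satisfies
\[
R_T\le4LD\sqrt{\tau T}+(2L+4\kappa)D\tau .
\]
\end{thm}

\begin{IEEEproof}
Let $E_k$ be the mean over $i$ of the bracket in \eqref{eq:social}, evaluated at $(x^k,y_i^k)$. By (S), $\beta_i^k\ge\beta_i^0=\Lambda_i/(\sigma_1(A_i)D)\ge2\rho$.

For the first block, write $r=r_i(0,y_i^1)$. Comparison of $y_i^1$ with $y_i^*$, and Young's inequality, give
\[
\phi_i(y_i^1)-\phi_i(y_i^*)+\tfrac12\beta_i^0\|r\|^2\le\tfrac12\Lambda_i\sigma_1(A_i)D,\qquad
\ip{\lambda_i^*}{r}\le\tfrac14\beta_i^0\|r\|^2+\Lambda_i\sigma_1(A_i)D .
\]
Hence $E_1\le\frac32\kappa D$.

Next, sum Lemma~\ref{lem:admm} over $k<K$. Since $\gamma_k$ and $\beta_i^k$ increase with $k$, the primal differences contribute at most $\gamma_{K-1}D^2/2$. The dual differences contribute at most $\frac1n\sum_i\Lambda_i^2/(2\beta_i^0)=\kappa D/2$. Therefore
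\[
\sum_{k=1}^KE_k+\sum_{k=1}^{K-1}\Big\{\ip{g^{k-1}}{x^{k+1}-x^*}+\frac{\gamma_k}4\delta_k^2\Big\}\le4\kappa D+2LD\sqrt{K-1}.
\]
Apply \eqref{eq:delay} to the first $K-1$ blocks, and bound $\ip{g^K}{x^K-x^*}$ by $LD$. As $2L\delta_k-\gamma_k\delta_k^2/4\le4L^2/\gamma_k\le LD/\sqrt k$, we obtain
\begin{equation}\label{eq:A}
\sum_{k=1}^K\{\ip{g^k}{x^k-x^*}+E_k\}\le4LD\sqrt{K-1}+(2L+4\kappa)D .
\end{equation}

Take $K=\lceil T/\tau\rceil$, with $g^K$ the mean over the rounds actually played. By convexity of the costs, $R_T/\tau$ is at most the left side of \eqref{eq:A} with its last term weighted by a number in $(0,1]$. This is a convex combination of the sums with $K-1$ and with $K$ terms, and both obey the bound in \eqref{eq:A}. Finally, $K-1\le T/\tau$.
\end{IEEEproof}

In contrast with \eqref{eq:old}, the coefficient of $\sqrt T$ involves none of $A_i,B_i,L_\phi,D_\lambda$. No rank condition on $B_i$ is used.

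\subsection{Exact Feasibility via Entropic Cutting Planes}

We rescale $x$ by $1/D$, and the costs and the $\Lambda_i$ by $1/(\zeta D)$. We may then assume that $D=\zeta=1$ when describing and analyzing the algorithm.

\emph{Local problems.} Define
\begin{equation}\label{eq:psi}
\psi_i(a)=\inf_{y\in Y}\{\phi_i(y)+\Lambda_i\|a+B_iy-c_i\|\},\qquad \Psi(x)=\frac1n\sum_i\psi_i(A_ix).
\end{equation}
Each $\psi_i$ is convex and $\Lambda_i$-Lipschitz, so $\Psi$ is convex and $1$-Lipschitz. Given $x^k$, agent $i$ computes a minimizer $y_i^k$ in \eqref{eq:psi} at $a=A_ix^k$, and a multiplier $\lambda_i^k\in\partial\psi_i(A_ix^k)$. Then $\|\lambda_i^k\|\le\Lambda_i$.

Under (E), the agent takes the solution and multiplier of its constrained problem. These qualify, since for all $a$ and all $y\in Y$,
\[
\phi_i(y)+\Lambda_i\|a+B_iy-c_i\|\ge\phi_i(y)+\ip{\lambda_i^k}{a+B_iy-c_i}\ge\phi_i(y_i^k)+\ip{\lambda_i^k}{a-A_ix^k}.
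\]

\emph{Cuts.} Let $\Theta=\Psi-\Psi(x^1)$, which maps $\chi$ into $[-1,1]$. We work with points $z=(h,x)\in\R^{1+d}$, with coordinates numbered from $0$. Block $k$ produces the affine function
\[
\ell_k(h,x)=\Theta(x^k)+\Big\langle\frac1n\sum_iA_i^T\lambda_i^k,\;x-x^k\Big\rangle-h ,
\]
which is nonpositive on the graph of $\Theta$.

Put $\theta_i=\zeta_i/n$, so that $\sum_i\theta_i=1$. Let $\mathbf A\in\R^{m\times d}$ stack the blocks $\Lambda_iA_i/(n\sqrt{\theta_i})$, and set
\[
M=\begin{pmatrix}1&0\\0&\mathbf A\end{pmatrix},\qquad
\xi_k=\big(-1,\ \sqrt{\theta_1}\lambda_1^k/\Lambda_1,\ \dots,\ \sqrt{\theta_n}\lambda_n^k/\Lambda_n\big)\in\R^{1+m}.
\]
With $e_0,\dots,e_d$ the standard basis of $\R^{1+d}$, we have
\begin{equation}\label{eq:xi}
\ell_k(z)=\ip{\xi_k}{Mz}+\text{constant},\qquad\|M\|_F^2=2,\qquad\|\xi_k\|\le\sqrt2,\qquad\|\xi_k+Me_0\|\le1 .
\end{equation}

\emph{Regularizer.} No agent knows $M$, so the regularizer uses only the part of $M$ explored so far. Let
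\[
\Gamma=MM^T+\frac{I}{1+m},\qquad\text{so that}\quad\Gamma\succ0,\quad\tr\Gamma=3 .
\]
Let $V\subseteq\R^{1+m}$ be a nonzero subspace, and let the columns of $U$ be an orthonormal basis of $V$. Define
\[
w_V(z)=U^TMz,\qquad N_V=U^T\Gamma^2U,\qquad Q_V(z)=w_V(z)^TN_V^{-1/2}w_V(z)+\tr N_V^{1/2}.
\]
For a finitely supported law $p$ of $z$, let $\cH_V(p)$ be the multiscale entropy \eqref{eq:H} of the law of $w_V(z)$. Neither $Q_V$ nor $\cH_V$ depends on the choice of $U$.

Write $\bar z=(\bar h,\bar x)$ for the mean of $p$. The objective in block $k$ is
\begin{equation}\label{eq:J}
\cJ_k(p)=\sum_{l\le k-2}\ip{g^l}{\bar x}+k\bar h+2L\sqrt k\,\|\bar x\|^2+4\|\bar z\|^2+29\,\E_pQ_{V_{k-1}}-20\,\cH_{V_{k-1}}(p).
\end{equation}
By Lemma~\ref{lem:ent}, the last two terms have a nonnegative sum.

\medskip\noindent\textbf{Algorithm 2.} Start from $Z_0=[-1,1]\times\chi$ and $V_0=\operatorname{span}\{Me_0\}$. Blocks have $2\tau$ rounds. In block $k$:
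\begin{enumerate}
\item By a common deterministic rule, every agent selects a law $p_k$ that minimizes $\cJ_k$ to within $2^{-k}$ among finitely supported laws on $Z_{k-1}$. Its mean is $z^k=(h^k,x^k)$.
\item Agent $i$ computes $y_i^k$ and $\lambda_i^k$, and plays $(x^k,y_i^k)$ throughout the block.
\item The agents set $Z_k=\{z\in Z_{k-1}:\ell_k(z)\le0\}$. They set $V_k=V_{k-1}+\operatorname{span}\{\xi_k,Me_k\}$ if $k\le d$, and $V_k=V_{k-1}$ otherwise.
\end{enumerate}

Two averaging calls per block suffice. Let $\Xi$ be the matrix of the at most $2d+1$ generators of $V_k$; each agent stores only its own rows. An orthonormal basis $U=\Xi C$ is determined by $\Xi^T\Xi$. Thus $w_{V_k}$ and $N_{V_k}$ can be formed from
\[
\Xi^T\Xi,\qquad M^T\Xi,\qquad M^TM(M^T\Xi).
\]
Apart from the known contribution of coordinate $0$, each of these is a sum of local terms, and each gains at most two columns per block. The first call delivers the new columns of the first two matrices, together with $\ell_k$ and $g^{k-1}$. The second call delivers those of the third. Every message therefore has $O(d)$ entries.

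The analysis rests on three lemmas. Lemma~\ref{lem:ent} shows that enlarging $V$ never lowers the regularizer. Lemma~\ref{lem:new} pays for the part of a cut that lies outside $V$. Lemma~\ref{lem:cut} shows that the entropy pays for the rest. We state the theorem in the original units.

\begin{thm}\label{thm:main}
For all $T$ and all choices of $\Lambda_i>0$, Algorithm 2 satisfies
\begin{equation}\label{eq:main}
\bar R_T\le4LD\sqrt{2\tau T}+(8L+316\,\zeta)D\tau .
\end{equation}
Under (E), its decisions satisfy $x_{i,t}=x_{j,t}$ and $r_i(x_{j,t},y_{i,t})=0$ for all $i,j,t$. In that case \eqref{eq:main} also bounds the social regret $R_T$, for every $\rho$ and $\lambda^*$.
\end{thm}

\begin{IEEEproof}
The claims under (E) follow from the choice of $y_i^k$, as all residual terms vanish. It remains to prove \eqref{eq:main} with $D=\zeta=1$.

We first bound the depth $\Theta(x^k)-h^k=\E_{p_k}\ell_k$ of the $k$th cut. Write $V=V_{k-1}$, and define
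\[
q=Q_{V_k}-Q_V,\qquad\bar q=\E_{p_{k+1}}q,\qquad
I_k=\cH_V\Big(\frac{p_k+p_{k+1}}2\Big)-\frac{\cH_V(p_k)+\cH_V(p_{k+1})}2 .
\]
There is a vector $a$ with $\|a\|\le2$ for which the linear function $\varepsilon(z)=\ip{\xi_k}{Mz}-\ip{a}{w_V(z)}$ satisfies
\begin{equation}\label{eq:eps}
|\varepsilon(z)|\le2q(z)\qquad\text{for all }z\in\R^{1+d}.
\end{equation}
For $k\le d$, this follows from \eqref{eq:xi} and both parts of Lemma~\ref{lem:new}. For $k>d$, the space $V$ contains the range of $M$, and $a=U^T\xi_k$ gives $\varepsilon=0$.

The function $\ell_k-\varepsilon$ is affine in $w_V(z)$, with slope $a$. On the support of $p_{k+1}$ we have $\ell_k\le0$, and hence $(\ell_k-\varepsilon)_+\le2q$. Lemma~\ref{lem:cut} yields
\[
\E_{p_k}(\ell_k-\varepsilon)\le40I_k+5\bar q .
\]
By Lemma~\ref{lem:new}(a), $q(0)\le q(z)\le q(0)+\|z\|^2$ for all $z$, and in particular $q(0)\le\bar q$. So \eqref{eq:eps} gives
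\[
\E_{p_k}\varepsilon=\E_{p_{k+1}}\varepsilon+\varepsilon(z^k-z^{k+1})\le4\bar q+2\|z^{k+1}-z^k\|^2 .
\]
Adding the last two bounds,
\begin{equation}\label{eq:depth}
\Theta(x^k)-h^k\le40I_k+9\bar q+2\|z^{k+1}-z^k\|^2 .
\end{equation}

We next show that the growth of the objective covers the right side of \eqref{eq:depth}. The law $p=(p_k+p_{k+1})/2$ is supported on $Z_{k-1}$, so $\cJ_k(p)\ge\cJ_k(p_k)-2^{-k}$. Consequently,
\begin{align}
\cJ_k(p_{k+1})-\cJ_k(p_k)&\ge\cJ_k(p_{k+1})+\cJ_k(p_k)-2\cJ_k(p)-2^{1-k}\nonumber\\
&=L\sqrt k\,\delta_k^2+2\|z^{k+1}-z^k\|^2+40I_k-2^{1-k}.\label{eq:gain}
\end{align}
Write the last two terms of \eqref{eq:J} as $9\,\E Q+20(\E Q-\cH)$. Lemma~\ref{lem:ent} then gives
\begin{equation}\label{eq:grow}
\cJ_{k+1}(p_{k+1})-\cJ_k(p_{k+1})\ge\ip{g^{k-1}}{x^{k+1}}+h^{k+1}+9\bar q .
\end{equation}
Put $\Phi_k=\cJ_k(p_k)-h^k$. Combining \eqref{eq:depth}--\eqref{eq:grow},
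\begin{equation}\label{eq:pot}
\Phi_{k+1}-\Phi_k\ge\ip{g^{k-1}}{x^{k+1}}+\Theta(x^k)+L\sqrt k\,\delta_k^2-2^{1-k}.
\end{equation}

We now bound the two ends of this telescoping sum. At the start, $\Phi_1\ge0$. The point $z^*=(\Theta(x^*),x^*)$ lies in every $Z_k$, and $\|z^*\|^2\le2$. By Lemma~\ref{lem:new}(a), $Q_{V_K}(z^*)\le5$. Compare $p_{K+1}$ with the point mass at $z^*$, and use $\Theta(x^*)-h^{K+1}\le2$, to get
\[
\Phi_{K+1}\le\sum_{k=1}^K\{\ip{g^{k-1}}{x^*}+\Theta(x^*)\}+2L\sqrt{K+1}+8+145+2+2^{-K-1}.
\]
Summing \eqref{eq:pot}, we conclude that
\[
\sum_{k=1}^K\big\{\ip{g^{k-1}}{x^{k+1}-x^*}+\Theta(x^k)-\Theta(x^*)+L\sqrt k\,\delta_k^2\big\}\le2L\sqrt{K+1}+157 .
\]
Since $2L\delta_k-L\sqrt k\,\delta_k^2\le L/\sqrt k$, inequality \eqref{eq:delay} turns this into
\begin{equation}\label{eq:B}
\sum_{k=1}^K\big\{\ip{g^k}{x^k-x^*}+\Psi(x^k)-\Psi(x^*)\big\}\le4L\sqrt K+3L+157 .
\end{equation}

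Finally, the mean penalized private cost in block $k$ equals $\Psi(x^k)$, whereas $\Psi(x^*)\le\frac1n\sum_i\phi_i(y_i^*)$. The $K=\lfloor T/(2\tau)\rfloor$ complete blocks therefore contribute at most $2\tau$ times the left side of \eqref{eq:B} to $\bar R_T$. The remaining rounds contribute at most $2\tau(L+1)$. Hence $\bar R_T\le2\tau(4L\sqrt K+4L+158)$, which implies \eqref{eq:main}.
\end{IEEEproof}

With $\tau=2\Delta$ we obtain the bound announced in the Introduction. If only multiplications by $P$ are allowed, the network factor in the leading term of both theorems is $O(\sqrt n)$, against $\sqrt n/(1-\sigma_2(P))$ in \eqref{eq:old}.

\subsection{A Matching Lower Bound}

The next result allows randomization, unlimited computation and messages of any size.

\begin{thm}\label{thm:lower}
Fix $\mathcal G$, positive $L,\zeta,D$, a number $\rho\ge0$, and $T\ge\Delta$. For every algorithm there is an instance satisfying (S) and (E), with $\kappa=\zeta=\frac1n\sum_i\zeta_i^\circ$, on which both $\E R_T$ and $\E\bar R_T$ are at least
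\[
\tfrac1{12}\big(LD\sqrt{\Delta T}+\zeta D\Delta\big).
\]
If $\mathcal G$ is undirected, the bound with $\lceil\Delta/2\rceil$ in place of $\Delta$ holds even when $L_i=L$ and $\zeta_i=\zeta$ for all $i$.
\end{thm}

\begin{IEEEproof}
We choose an agent $j$, a set $F$ of agents whose distance to $j$ is at least $\Delta'$, and weights $\omega_i$ with mean one. Put $\nu=n/(2|F|)$.

In general, take $\Delta'=\Delta$, let $F$ be a single agent at distance $\Delta$ to a suitable $j$, and let $\omega_i=\frac12+\nu\mathbf 1_F(i)$. In the undirected case, take $\Delta'=\lceil\Delta/2\rceil$. Every agent is at distance at least $\Delta'$ from one end of a diametral pair, so we can take $|F|\ge n/2$ and $\omega_i=1$. In both cases $\omega_i\ge\nu$ on $F$.

Let $\chi=[-D/2,D/2]$, $Y=\R$, $L_i=\omega_iL$, $A_i=\omega_i\zeta/\Lambda$, $B_i=-1$ and $c_i=0$. Here $\Lambda_i=L_\phi=\Lambda$ is so large that $2\rho A_iD\le\Lambda$. The $\phi_i$ will be linear, with slopes at most $\Lambda$ in absolute value. These slopes are the multipliers, so (S) and (E) hold. Moreover, $\phi_i(y)+\lambda_i^*r_i(x,y)=\phi_i(A_ix)$. Both regrets are thus at least the ordinary regret of $(x_{j,t})_t$ for the costs $f_t(x)+\frac1n\sum_i\phi_i(A_ix)$. Costs not specified below are zero.

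First, form $K=\lfloor T/\Delta'\rfloor\ge T/(2\Delta')$ intervals of $\Delta'$ rounds. In interval $k$, let $f_{i,t}(x)=\nu L\epsilon_kx$ for $i\in F$, where the $\epsilon_k$ are independent uniform signs. The decisions of $j$ in interval $k$ are independent of $\epsilon_k$, so its expected cost is zero. Khintchine's inequality $\E|\sum_{k\le K}\epsilon_k|\ge\sqrt{K/2}$ \cite{Sza} shows that the expected regret is at least
\[
\tfrac14LD\Delta'\sqrt{K/2}\ge\tfrac18LD\sqrt{\Delta'T}.
\]

Second, let instead $\phi_i(y)=\epsilon\nu\zeta y/A_i$ for $i\in F$, with a single uniform sign $\epsilon$. Round $t$ contributes $\frac\zeta2(\epsilon x_{j,t}+D/2)\ge0$. For $t\le\Delta'$, the decision $x_{j,t}$ is independent of $\epsilon$. The expected regret is therefore at least $\zeta D\Delta'/4$.

Choose the better of the two constructions and fix its worst signs. The claim follows from $\max\{a/8,b/4\}\ge(a+b)/12$.
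\end{IEEEproof}

For $T\ge\Delta$ we have $LD\Delta\le LD\sqrt{\Delta T}$. Hence, under either (S) or (E), the minimax social regret is $\Theta(LD\sqrt{\Delta T}+\zeta D\Delta)$ on every strongly connected graph. Under (E), requiring exact consensus and feasibility changes it by at most an absolute constant factor.

\section{Example - Formation Keeping with Stiff Private Penalties}\label{sec:ex}

We evaluate the bounds on a variant of the formation problem of \cite{HCM}. Planar robots at positions $y_i\in\R^2$ must hold offsets $x-y_i=c_i$ from a common reference point $x$. The online costs draw $x$ toward changing targets. Each robot also has a private convex terrain penalty with Lipschitz constant $L_\phi\gg L$. Condition (E) holds with $\Lambda_i=L_\phi$, so $\zeta=\sqrt2L_\phi$.

Suppose the robots communicate along a path, so that $\Delta=n-1$ and $1-\sigma_2(P)\asymp n^{-2}$ for the usual weights. The bound of \cite{Wan} guarantees average regret $\epsilon$ after $O(n\log n\,(L_\phi D/\epsilon)^2)$ rounds. Theorem~\ref{thm:main} guarantees it after
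\[
O\big(n(LD/\epsilon)^2+nL_\phi D/\epsilon\big)
\]
rounds, with the formation exact throughout. The dependence on the stiffness $L_\phi$ falls from quadratic to linear.

The gain is not tied to low dimension. If each agent has a bounded number of constraints, then $\zeta=O(\kappa)$ however large $d$ and $n$ are.

\section{Conclusion}\label{sec:con}

We have determined the minimax social regret of \eqref{eq:prob} up to absolute constants. Its growth with $T$ is governed by the online costs and the network diameter alone. Private costs and constraints add a term that is linear in the condition measure and independent of the horizon. With bounded local multipliers, this remains true when every constraint must hold in every round.

Two limitations remain. Both algorithms need an exact averaging routine on a fixed network. Also, Algorithm 2 solves an optimization problem over probability laws in each block, and we have no polynomial-time method for that step.

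\section{Appendix}

\begin{lem}\label{lem:admm}
Under (S), the iterates of Algorithm 1 satisfy, for $k\ge1$,
\begin{align*}
\ip{g^{k-1}}{x^{k+1}-x^*}+E_{k+1}+\frac{\gamma_k}4\delta_k^2
&\le\frac{\gamma_k}2\big(\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\big)\\
&\quad+\frac1n\sum_i\frac{\|\lambda_i^*-\lambda_i^k\|^2-\|\lambda_i^*-\lambda_i^{k+1}\|^2}{2\beta_i^k}.
\end{align*}
\end{lem}

\begin{IEEEproof}
Put $r_i^\circ=r_i(x^k,y_i^{k+1})$ and $r_i^+=r_i(x^{k+1},y_i^{k+1})$. Optimality in the $y$-step gives
\[
\phi_i(y_i^{k+1})-\phi_i(y_i^*)+\ip{\mu_i^k}{B_i(y_i^{k+1}-y_i^*)}\le0 .
\]
Average over $i$ and add the projection inequality for the $x$-step. Since $r_i(x^*,y_i^*)=0$, the result is
\[
\ip{g^{k-1}}{x^{k+1}-x^*}+\frac1n\sum_i\big[\phi_i(y_i^{k+1})-\phi_i(y_i^*)+\ip{\mu_i^k}{r_i^+}\big]\le\frac{\gamma_k}2\big(\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2-\delta_k^2\big).
\]
With $\beta=\beta_i^k$, the dual update gives
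\[
\ip{\lambda_i^*-\mu_i^k}{r_i^+}=\frac{\|\lambda_i^*-\lambda_i^k\|^2-\|\lambda_i^*-\lambda_i^{k+1}\|^2}{2\beta}+\frac\beta2\|r_i^+-r_i^\circ\|^2-\frac\beta2\|r_i^\circ\|^2 .
\]
We have $\|r_i^\circ\|^2\ge\frac12\|r_i^+\|^2-\|r_i^+-r_i^\circ\|^2$, so the last two terms are at most $\beta\sigma_1(A_i)^2\delta_k^2-\frac\beta4\|r_i^+\|^2$. Average and add, using $\beta_i^k\ge2\rho$ and $\frac1n\sum_i\beta_i^k\sigma_1(A_i)^2=\gamma_k/4$.
\end{IEEEproof}

The entropy lemmas use the coherent vectors of \cite{Gla}. Let $b_\alpha$, $\alpha\in\mathbb N_0^r$, be the standard basis of the complex space $\ell^2(\mathbb N_0^r)$. For $u\in\mathbb C^r$, set
\[
\varphi(u)=e^{-\|u\|^2/2}\sum_\alpha\frac{u^\alpha}{\sqrt{\alpha!}}\,b_\alpha .
\]
These unit vectors span a dense subspace, and satisfy
\[
\varphi(u,u')=\varphi(u)\otimes\varphi(u'),\qquad
\varphi(u)^*\varphi(v)=\exp\big(u^*v-\tfrac12\|u\|^2-\tfrac12\|v\|^2\big).
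\]
In particular, an orthogonal change of coordinates in $u$ acts on them by a unitary operator. For a finitely supported law $p$ of $w\in\R^r$, define the state
\[
\sX_s(p)=\E_p\,\varphi(w/s)\varphi(w/s)^* .
\]
Its nonzero eigenvalues are those of the Gram matrix in \S\ref{sec:back}. Hence $S(\sX_s(p))=S_s(p)$.

\begin{lem}\label{lem:ent}
For every finitely supported law $p$ and all subspaces $V\subseteq V'$,
\[
0\le\E_pQ_V-\cH_V(p)\le\E_pQ_{V'}-\cH_{V'}(p).
\]
\end{lem}

\begin{IEEEproof}
For a real matrix $N\succ0$, let $\sG_N=\E\,\varphi(u)\varphi(u)^*$, where $u$ is a circular complex Gaussian vector with covariance $N$. In one dimension, with $N=\nu$, integration in polar coordinates gives
\[
\sG_\nu=\sum_{j\ge0}\frac{\nu^j}{(1+\nu)^{j+1}}\,b_jb_j^* .
\]
For real $w$, the numbers $|b_j^*\varphi(w)|^2$ form a Poisson law with mean $w^2$. The expectation of $-\ln\sG_\nu$ in the vector $\varphi(w)$ is therefore $\ln(1+\nu)+w^2\ln(1+1/\nu)$.

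Diagonalizing $N$ and taking tensor products, we obtain for any finitely supported law $p$ of $w\in\R^r$ that
\[
S\big(\sX_s(p)\,\|\,\sG_{N/s^2}\big)=\ln\det(I+N/s^2)+s^{-2}\,\E_p\,w^T\ln(I+s^2N^{-1})w-S_s(p).
\]
Now $\int_0^\infty\ln(1+\nu/s^2)\,ds=\pi\sqrt\nu$ and $\int_0^\infty s^{-2}\ln(1+s^2/\nu)\,ds=\pi/\sqrt\nu$. Thus
\[
\frac1\pi\int_0^\infty S\big(\sX_s(p)\,\|\,\sG_{N/s^2}\big)\,ds=\tr N^{1/2}+\E_p\,w^TN^{-1/2}w-\cH(p).
\]
The integrand is nonnegative. This shows that $\cH(p)$ is finite, and with $w=w_V(z)$ and $N=N_V$ it gives the first inequality.

For the second, extend an orthonormal basis of $V$ to one of $V'$. Then $w_V$ is an initial segment of $w_{V'}$, and $N_V$ is the corresponding principal submatrix of $N_{V'}$. The partial trace over the added coordinates therefore maps the two states for $V'$ to the two states for $V$. Apply data processing for each $s$, and integrate.
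\end{IEEEproof}

\begin{lem}\label{lem:new}
(a) If $V\subseteq V'$, then $Q_{V'}(z)-Q_V(z)=z^T\Omega z+\omega$ with $0\preceq\Omega\preceq I$ and $\omega\ge0$. Moreover, $Q_V(z)\le\|z\|^2+3$.

(b) Let $\|\xi\|\le\sqrt2$, $\operatorname{dist}(\xi,V)\le1$ and $V'=V+\operatorname{span}\{\xi\}$. There is a vector $a$ with $\|a\|\le2$ such that
\[
|\ip{\xi}{Mz}-\ip{a}{w_V(z)}|\le2\big(Q_{V'}(z)-Q_V(z)\big)\qquad\text{for all }z\in\R^{1+d}.
\]
\end{lem}

\begin{IEEEproof}
Suppose first that $V'$ is obtained from $V$ by adding a unit vector $u\perp V$. Write
\[
w_{V'}(z)=(w,t),\qquad N_{V'}=\begin{pmatrix}N&b\\b^T&c\end{pmatrix},\qquad v_s=(N+s^2I)^{-1}b,\qquad c_s=c-b^Tv_s>0 .
\]
We use the identities $N^{-1/2}=\frac2\pi\int_0^\infty(N+s^2I)^{-1}ds$ and $\tr N^{1/2}=\frac1\pi\int_0^\infty\ln\det(I+N/s^2)\,ds$, and the same identities for $N_{V'}$. The Schur complement formulas give
\begin{equation}\label{eq:schur}
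Q_{V'}(z)-Q_V(z)=\frac1\pi\int_0^\infty\Big\{\frac{2(t-\ip{v_s}{w})^2}{s^2+c_s}+\ln\Big(1+\frac{c_s}{s^2}\Big)\Big\}\,ds .
\end{equation}
So the quadratic part and the constant part of $Q_V$, both nonnegative, are separately nondecreasing in $V$. On the whole space they equal $z^TM^T\Gamma^{-1}Mz\le\|z\|^2$ and $\tr\Gamma=3$. This proves (a).

For (b), if $\xi\in V$ take $a=U^T\xi$. Otherwise write $\xi=UU^T\xi+\eta u$, with $u$ as above and $|\eta|\le1$. Observe that
\[
c_s=\min_v\big\{(-v,1)^TN_{V'}(-v,1)+s^2\|v\|^2\big\},
\]
and that the minimum is attained at $v_s$. Hence $\|v_s\|^2\le c_s/s^2$, and $c_s/s^2$ decreases continuously from $\infty$ to $0$. Choose $s_0$ with $c_{s_0}=s_0^2$.

For $s\le s_0$, the logarithm in \eqref{eq:schur} is at least $\ln2$. For $s\ge s_0$, we have $\|v_s\|\le1$ and $s^2+c_s\le2s^2$. Let $v$ be the mean of $v_s$ under the probability density $s_0/s^2$ on $[s_0,\infty)$. Then $\|v\|\le1$, and $v$ does not depend on $z$. By Jensen's inequality,
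\[
\pi\big(Q_{V'}(z)-Q_V(z)\big)\ge\frac{(t-\ip vw)^2}{s_0}+s_0\ln2\ge2\sqrt{\ln2}\,|t-\ip vw| .
\]
Take $a=U^T\xi+\eta v$. Then $\|a\|\le\|U^T\xi\|+|\eta|\le\sqrt2\|\xi\|\le2$, and $\ip\xi{Mz}-\ip aw=\eta(t-\ip vw)$. Since $\pi/(2\sqrt{\ln2})<2$, the claim follows.
\end{IEEEproof}

\begin{lem}\label{lem:cut}
Let $p,p'$ be finitely supported laws on $\R^r$, and let $I=\cH(\frac{p+p'}2)-\frac12\cH(p)-\frac12\cH(p')$. Then $I\ge0$, and every affine function $\ell$ with slope $a$ satisfies
\[
\E_p\ell\le20\|a\|\,I+\tfrac52\,\E_{p'}\ell_+ .
\]
\end{lem}

\begin{IEEEproof}
Put $\sX=\sX_s(p)$, $\sX'=\sX_s(p')$ and $\bar\sX=(\sX+\sX')/2$. Then $\pi I=\int_0^\infty I(s)\,ds$, where
\[
I(s)=\tfrac12S(\sX\|\bar\sX)+\tfrac12S(\sX'\|\bar\sX)\ge0 .
\]
The case $a=0$ is immediate. Otherwise, after scaling $\ell$ and applying a rigid motion, we may assume that $\ell(w)=w_1$.

Measure the first tensor factor, using the projections onto the two vectors $(b_1\pm b_2)/\sqrt2$ and onto their orthogonal complement. For the vector $\varphi(w/s)$, with $t=w_1/s$, the outcomes $\pm$ have probabilities $\frac12e^{-t^2}t^2(1\pm t/\sqrt2)^2$. The substitution $s=|w_1|/|t|$ gives
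\begin{equation}\label{eq:test}
\int_0^\infty\tfrac12e^{-t^2}t^2\big(1\pm t/\sqrt2\big)^2\,ds=\alpha|w_1|\pm\beta w_1,\qquad\alpha=\frac{5\sqrt\pi}{16},\quad\beta=\frac{\sqrt2}4 .
\end{equation}

Let $P_o$ and $P_o'$ be the probabilities of outcome $o$ under $\sX$ and $\sX'$. Data processing, which here is Holevo's bound \cite{Hol}, gives
\[
I(s)\ge\sum_o\frac12\Big(P_o\ln\frac{2P_o}{P_o+P_o'}+P_o'\ln\frac{2P_o'}{P_o+P_o'}\Big)\ge\sum_o\frac{(P_o-P_o')^2}{4(P_o+P_o')} .
\]
The second step applies Pinsker's inequality for a two-point law to each term, with $0/0$ read as $0$.

Each summand on the right is at least $\vartheta(P_o-P_o')-\vartheta^2(P_o+P_o')$, for any real $\vartheta$. Take $\vartheta=\frac13$ for the outcome $+$, $\vartheta=-\frac16$ for the outcome $-$, and $\vartheta=0$ for the third. Then
\[
36\,I(s)\ge8P_+-7P_--16P_+'+5P_-' .
\]
Integrating over $s$ by means of \eqref{eq:test},
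\[
36\pi I\ge\E_p\big(\alpha|\ell|+15\beta\ell\big)-\E_{p'}\big(11\alpha|\ell|+21\beta\ell\big)\ge(\alpha+15\beta)\,\E_p\ell-(11\alpha+21\beta)\,\E_{p'}\ell_+ ,
\]
where the last step uses $11\alpha<21\beta$. Finally, $\alpha+15\beta>5.8$ and $11\alpha+21\beta<14$, while $36\pi/5.8<20$ and $14/5.8<\frac52$.
\end{IEEEproof}

\end{document}
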